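# Submodular Maximization over Multiple Matroids via Induction on the Number of Matroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Sviridenko and Vondrák proved that, for fixed $k\ge2$ and $\delta>0$, local search is a polynomial-time $1/(k+\delta)$-approximation algorithm for maximizing a non-negative monotone submodular function subject to $k$ matroid constraints. We give a short, self-contained proof of this theorem and of the inequality for local optima on which it rests. We also recover their guarantees of $1/(k-1+\delta)$ for linear functions and $1/(k+1+1/(k-1)+\delta)$ for general non-negative submodular functions.

The two exchange properties developed for the original proof are not needed. A local optimum of a submodular function is also a local optimum of a suitable linear function, and a linear function can absorb one matroid constraint by becoming submodular. Alternating these two steps reduces the problem to two matroids and linear weights, where it suffices to find one short cycle.

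*Key words:* matroid; submodular function; local search; approximation algorithm

---

**Introduction.** Let $\mathcal M_i=(N,\mathcal I_i)$, $i=1,\dots,k$, be matroids on a set $N$ of $n\ge1$ elements, and call a set *feasible* if it is independent in all of them. We study the problem of finding a feasible set that maximizes a function $f:2^N\to\mathbb R$. The function is *submodular*, meaning that $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B\subseteq N$. Algorithms access $f$ and the matroids through value and independence oracles.

We write $S-s+c$ for $(S\setminus\{s\})\cup\{c\}$, and $[j]$ for $\{1,\dots,j\}$. Weights $w:N\to\mathbb R$ define the *linear* function $w(T)=\sum_{e\in T}w(e)$. Apart from the basic facts about rank, span and circuits, our proofs use only Hall's theorem and the optimality of the matroid greedy algorithm (see [14]).

Fix an integer $p\ge1$. A *neighbor* of a feasible set $S$ is a feasible set $T$ with

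$$|T\setminus S|\le p,\qquad |S\setminus T|\le (k-1)p+1 .$$

We call $S$ *locally optimal* for $f$ if $f(T)\le f(S)$ for all its neighbors $T$.

**Previous Results.** For non-negative monotone submodular functions, the greedy algorithm has guarantee $1/(k+1)$ [9]. Local search was shown to achieve $1/(k+\delta)$ for fixed $k\ge2$, first for partition matroids [12] and then for all matroids by Lee, Sviridenko and Vondrák [13].

The analysis in [13] constructs a large family of exchanges between a local optimum and any other feasible set. For the first two matroids, it repeatedly splits and duplicates cycles until it has a uniform multiple cover of the symmetric difference by feasible paths and cycles, whose appropriate subpaths are also feasible. For the other matroids, it proves a generalized Rota exchange property from the matroid union theorem. Later work reuses these constructions [3, 5], and we know of no proof of inequality (1) below for general matroids that avoids them. Other algorithms now give better guarantees for large $k$ [8, 15, 16]; see also [18].

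**Our Results and Techniques.** We reprove the central inequality of [13]: if $k\ge2$, $f$ is submodular, $S$ is locally optimal and $C$ is feasible, then

$$f(S\cup C)-f(S)\ \le\ (k-1+1/p)\,\big(f(S)-f(S\cap C)\big). \tag{1}$$

In [13] this is stated for local optima under up to $2p$ additions and $2kp$ deletions. Such sets are locally optimal in our sense, so the original statement is included.

The proof has three steps.

- For each $k$, it suffices to prove (1) for linear functions. Indeed, $f$ has a linear lower bound (up to a constant) that is exact at the three sets occurring in (1).
- The linear case for $k$ matroids follows from the submodular case for $k-1$ matroids, applied to the weighted rank function of $\mathcal M_k$. With the first step, this gives an induction on $k$ that replaces the generalized Rota property.
- For two matroids and linear weights, if (1) fails, then averaging gives a short closed walk of positive gain in the exchange digraph. A shortest such walk is an improving exchange. This replaces the cover by feasible paths and cycles.

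The ingredients are known. The linear lower bound is Edmonds' greedy vector [6]. The same marginal values occur in the proofs of Lemmas 1.1 and 1.2 of [13], and similar ones serve as auxiliary weights in [8, 16, 17]. The passage to the weighted rank function is noted in [13], as a way to deduce the linear guarantee from the submodular one. Averaging over segments of alternating paths is also used there. Lemma 2.1 is due to Brualdi [2], and Lemma 2.2 is a classical fact about weighted matroid intersection (see [14, §41.3]). Exchanges are also extracted from closed walks in [5], for a different problem.

Our contribution is to close the two reductions into an induction, and to average before asking for feasibility, so that only one exchange has to be shown feasible. We include proofs of all the lemmas.

In §1 and §2, we prove what we need about submodular functions and matroids. In §3, we prove (1) and the main theorem. In §4, we treat non-monotone functions, and in §5, we comment on tightness.

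## 1. Two Properties of Submodular Functions.

**Lemma 1.1** *Let $f$ be submodular and let $S,C\subseteq N$. There is a linear function $w$ such that*

$$w(T)-w(S)\ \le\ f(T)-f(S)\qquad\text{for all }T\subseteq N,$$

*with equality for $T=S\cap C$ and for $T=S\cup C$.*

*Proof.* Identify $N$ with $[n]$ so that $S\cap C$, $S$ and $S\cup C$ are initial segments, and put $w(j)=f([j])-f([j-1])$. For $j\in T$, submodularity gives $w(j)\le f(T\cap[j])-f(T\cap[j-1])$. Summing over $j\in T$ gives $w(T)\le f(T)-f(\emptyset)$, with equality if $T$ is an initial segment. Now subtract the equality for $S$. □

The *weighted rank function* of a matroid $(N,\mathcal I)$ with weights $w:N\to\mathbb R$ is

$$\rho(T)=\max\{w(I): I\subseteq T,\ I\in\mathcal I\}.$$

The next fact is standard (see [4]).

**Lemma 1.2** *Every weighted rank function is submodular.*

*Proof.* Let $r$ be the rank function and let $N_\theta=\{e:w(e)>\theta\}$. The greedy algorithm, run on the positive-weight elements of $T$, finds a set of weight $\rho(T)$. For every $\theta\ge0$, this set contains exactly $r(T\cap N_\theta)$ elements of $N_\theta$. Hence $\rho(T)=\int_0^\infty r(T\cap N_\theta)\,d\theta$, and each integrand is submodular in $T$. □

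## 2. Exchange Properties of Matroids.

### 2.1 Two matroids.

**Lemma 2.1** *Let $S$ and $C$ be independent sets of equal size in a matroid. There is a bijection $\pi:C\setminus S\to S\setminus C$ such that $S-\pi(c)+c$ is independent for every $c\in C\setminus S$.*

*Proof.* We check Hall's condition. For $W\subseteq C\setminus S$, let $\Gamma$ be the set of those $s\in S\setminus C$ for which $S-s+c$ is independent for some $c\in W$. Suppose that $|\Gamma|<|W|$. Then $(S\cap C)\cup\Gamma$ can be augmented by an element $c\in W$ from the larger independent set $(S\cap C)\cup W$. Augment the result from $S$ until it has size $|S|$. This gives an independent set $S-s+c$ with $s\in S\setminus C$ and $s\notin\Gamma$, a contradiction. □

For $S\in\mathcal I_1\cap\mathcal I_2$, the *exchange digraph* has vertex set $N$. For $s\in S$ and $c\notin S$, it has an arc $(s,c)$ if $S-s+c\in\mathcal I_1$, and an arc $(c,s)$ if $S-s+c\in\mathcal I_2$. Given weights $w$, the *gain* of a closed walk $s_1,c_1,\dots,s_t,c_t$, where $s_j\in S$ and $c_j\notin S$, is $\sum_{j=1}^t(w(c_j)-w(s_j))$. Vertices of a walk may repeat.

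**Lemma 2.2** *If a closed walk has positive gain, then there is $T\in\mathcal I_1\cap\mathcal I_2$ with $w(T)>w(S)$ that differs from $S$ only in vertices of the walk.*

*Proof.* Among the closed walks of positive gain that use only these vertices, take a shortest one, $s_1,c_1,\dots,s_t,c_t$, with indices modulo $t$. Let $g>0$ be its gain. No vertex repeats, since otherwise the walk would split into two shorter closed walks whose gains sum to $g$. Let $T$ be obtained from $S$ by removing every $s_j$ and adding every $c_j$. Then $w(T)=w(S)+g$. Interchanging the matroids just reverses all arcs, so it suffices to show that $T\in\mathcal I_1$.

Define $\varphi$ on the indices by $\varphi(1)=0$ and

$$\varphi(j+1)-\varphi(j)=w(c_j)-w(s_{j+1})-g/t .$$

This is consistent because the $t$ increments sum to zero. Suppose that $(s_a,c_b)$ is an arc with $a\ne b$. Then $c_b,s_{b+1},\dots,c_{a-1},s_a$ is a closed walk with $2m$ vertices, where $1\le m<t$. Its gain is $\varphi(a)-\varphi(b)+mg/t$, and by minimality this is not positive. Thus $\varphi(a)<\varphi(b)$.

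Now suppose that $T$ contains a circuit $K$ of $\mathcal M_1$. Since $K\not\subseteq S$, we can choose $c_a\in K$ with $\varphi(a)$ maximum. For any other $c_b\in K$, there is then no arc $(s_a,c_b)$, so $S-s_a$ spans $c_b$ in $\mathcal M_1$. Also $K\cap S\subseteq S-s_a$. Hence $S-s_a$ spans $K-c_a$, and therefore spans $c_a$. This contradicts $S-s_a+c_a\in\mathcal I_1$. □

The potential $\varphi$ is in the spirit of Frank's weight splitting [10].

**Lemma 2.3** *Let $w$ be linear, and let $S,C\in\mathcal I_1\cap\mathcal I_2$ satisfy $w(C\setminus S)>(1+1/p)\,w(S\setminus C)$. Then there is $T\in\mathcal I_1\cap\mathcal I_2$ with $w(T)>w(S)$, $|T\setminus S|\le p$ and $|S\setminus T|\le p+1$.*

*Proof.* Extend both matroids by dummy elements of weight zero that lie in no circuit. Add dummies to the smaller of $S$ and $C$ until $|S|=|C|$, and keep one more dummy $d$ outside both sets. Let $\pi_1,\pi_2$ be the bijections of Lemma 2.1 for the two matroids. Then $\sigma=\pi_1^{-1}\circ\pi_2$ is a permutation of $C\setminus S$.

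For $c\in C\setminus S$, put $c_j=\sigma^{j-1}(c)$ and $s_j=\pi_1(c_j)$. Since $s_{j+1}=\pi_2(c_j)$, the sequence

$$s_1,\ c_1,\ \dots,\ s_p,\ c_p,\ s_{p+1},\ d$$

is a closed walk in the exchange digraph. For fixed $j$, as $c$ runs through $C\setminus S$, so does $c_j$, while $s_j$ runs through $S\setminus C$. The gains of these walks therefore sum to

$$p\,w(C\setminus S)-(p+1)\,w(S\setminus C)>0 .$$

Apply Lemma 2.2 to a walk of positive gain, and discard all dummies. The resulting set is obtained from the original $S$ by adding some of $c_1,\dots,c_p$ and removing some of $s_1,\dots,s_{p+1}$. □

### 2.2 One further matroid.

The next lemma bounds the number of deletions caused by one more constraint.

**Lemma 2.4** *Let $\rho$ be the weighted rank function of a matroid with weights $w$, and let $S$ be an independent set whose elements have non-negative weights. Every $T\subseteq N$ has an independent subset $I$ with $w(I)=\rho(T)$ and $|S\setminus I|\le|S\setminus T|+|T\setminus S|$.*

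*Proof.* Take a largest independent $I\subseteq T$ of weight $\rho(T)$. Then $|I|\ge|S\cap T|$, since otherwise we could augment $I$ from $S\cap T$ without losing weight. Hence

$$|S\setminus I|=|S|-|I|+|I\setminus S|\le|S\setminus T|+|T\setminus S|.\qquad\square$$

## 3. Analysis of Local Search.

**Lemma 3.1** *Let $k\ge2$ and $p\ge1$, and let $f:2^N\to\mathbb R$ be submodular. If $S$ is locally optimal for $f$ and $C$ is feasible, then (1) holds. Equivalently,*

$$(k+1/p)\,f(S)\ \ge\ f(S\cup C)+(k-1+1/p)\,f(S\cap C).$$

*Proof.* We use induction on $k$, for all submodular functions at once. Let $w$ be given by Lemma 1.1. Every neighbor $T$ of $S$ satisfies $w(T)-w(S)\le f(T)-f(S)\le0$, so $S$ is locally optimal for $w$. By the two equalities in that lemma, (1) is the same as

$$w(C\setminus S)\ \le\ (k-1+1/p)\,w(S\setminus C). \tag{2}$$

For $k=2$, this follows from Lemma 2.3.

Let $k\ge3$, and let $\rho$ be the weighted rank function of $\mathcal M_k$ with weights $w$. For $s\in S$, the set $S-s$ is a neighbor of $S$, so $w(s)\ge0$. As $S$ and $C$ are independent in $\mathcal M_k$, we get

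$$\rho(S)=w(S),\qquad \rho(S\cap C)=w(S\cap C),\qquad \rho(S\cup C)\ge w(C).$$

We claim that $S$ is locally optimal for $\rho$ under the $k-1$ constraints $\mathcal M_1,\dots,\mathcal M_{k-1}$. Let $T$ be a neighbor of $S$ in that problem, so that $|T\setminus S|\le p$ and $|S\setminus T|\le(k-2)p+1$. The subset $I\subseteq T$ from Lemma 2.4 is independent in all $k$ matroids, and it satisfies $|I\setminus S|\le p$ and $|S\setminus I|\le(k-1)p+1$. It is thus a neighbor of $S$ in the original problem. Hence $\rho(T)=w(I)\le w(S)=\rho(S)$, as claimed.

By Lemma 1.2, the induction hypothesis applies to $\rho$. It gives

$$w(C)-w(S)\ \le\ \rho(S\cup C)-\rho(S)\ \le\ (k-2+1/p)\,w(S\setminus C).$$

Adding $w(S\setminus C)$ to both ends yields (2). □

From now on $f$ is non-negative, and hence subadditive: $f(A\cup B)\le f(A)+f(B)$. To obtain polynomial running time, we accept only substantial improvements, as in [13].

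> **Input:** $f$, the matroids, an integer $p\ge1$, and $0<\varepsilon\le1$.
>
> 1. Let $S$ be a best feasible set with at most one element.
> 2. While $S$ has a neighbor $T$ with $f(T)>(1+\varepsilon/n)f(S)$, replace $S$ by $T$.
>
> **Output:** $S$.

*Figure 1: Local search with an improvement threshold.*

By subadditivity, no feasible set is worth more than $n$ times the initial set. So there are $O(\varepsilon^{-1}n\log n)$ improvements, and each search for one examines $n^{O(kp)}$ sets. The effect of the threshold can be read off from Lemma 3.1 by perturbing $f$.

**Lemma 3.2** *Let $k\ge2$, and let $f$ be non-negative and submodular. The output $S$ of Figure 1 satisfies, for every feasible $C$,*

$$(1+\varepsilon)(k+1/p)\,f(S)\ \ge\ f(S\cup C)+(k-1+1/p)\,f(S\cap C).$$

*Proof.* Put $\eta=\varepsilon f(S)/n$ and $\alpha=k-1+1/p\ge1$. The function $h(T)=f(T)-\eta\,|T\triangle S|$ is submodular, because $|T\triangle S|$ is linear in $T$ up to a constant. Every neighbor $T\ne S$ has $h(T)\le f(T)-\eta\le f(S)=h(S)$. Applying Lemma 3.1 to $h$, we obtain

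$$(k+1/p)\,f(S)\ \ge\ f(S\cup C)+\alpha f(S\cap C)-\eta\,|C\setminus S|-\alpha\eta\,|S\setminus C| .$$

The two subtracted terms total at most $\alpha\eta n\le\varepsilon(k+1/p)f(S)$. □

**Theorem 3.1** *Fix $k\ge2$ and $\delta>0$. With suitable constants $p$ and $\varepsilon$, the procedure of Figure 1 runs in polynomial time and is a $1/(k+\delta)$-approximation algorithm for maximizing a non-negative monotone submodular function under $k$ matroid constraints. For non-negative linear functions, its guarantee is $1/(k-1+\delta)$.*

*Proof.* Choose $p$ and $\varepsilon$ with $(1+\varepsilon)(k+1/p)\le k+\delta$, and let $C$ be optimal. Lemma 3.2 gives

$$(k+\delta)f(S)\ \ge\ f(S\cup C)+f(S\cap C).$$

The right-hand side is at least $f(C)$ if $f$ is monotone, and it equals $f(S)+f(C)$ if $f$ is linear. □

Linear functions with weights of both signs are covered by first discarding the elements of negative weight.

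## 4. Non-monotone submodular functions.

We use the iterated local search of [12, 13]. For $i=1,\dots,k$, run Figure 1 on the ground set $V_i=N\setminus(S_1\cup\dots\cup S_{i-1})$ to obtain $S_i$, taking $S_i=\emptyset$ if $V_i$ is empty. Return the best of $S_1,\dots,S_k$. The summation below follows analyses of iterated greedy algorithms [7, 11].

**Theorem 4.1** *Fix $k\ge2$ and $\delta>0$. With suitable constants $p$ and $\varepsilon$, iterated local search runs in polynomial time and is a $1/(k+1+\frac1{k-1}+\delta)$-approximation algorithm for maximizing a non-negative submodular function under $k$ matroid constraints.*

*Proof.* Choose $p$ and $\varepsilon$ with $\beta:=(1+\varepsilon)(k+1/p)\le k+\delta/2$, and let $C$ be optimal. Lemma 3.2, applied to $C\cap V_i$, and subadditivity give, respectively,

$$\beta f(S_i)\ \ge\ f(S_i\cup(C\cap V_i))+(k-1)f(S_i\cap C),$$

$$f(S_i\cup C)\ \le\ f(S_i\cup(C\cap V_i))+\sum_{j<i}f(S_j\cap C).$$

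Sum both over $i$. Each index $j$ is smaller than at most $k-1$ indices $i$, so $\beta\sum_if(S_i)\ge\sum_if(S_i\cup C)$. The sets $S_i$ are disjoint, so submodularity gives

$$\sum_{i=1}^k f(S_i\cup C)\ \ge\ f(S_1\cup\dots\cup S_k\cup C)+(k-1)f(C)\ \ge\ (k-1)f(C).$$

Therefore $f(C)\le\frac{k\beta}{k-1}\max_if(S_i)$, and $\frac{k\beta}{k-1}\le k+1+\frac1{k-1}+\delta$. □

## 5. Tightness of the inequality.

For all $k,p\ge2$, Proposition 5.1 of [13], which is based on an example of Arkin and Hassin [1], provides $k$ partition matroids, positive weights $w$, and disjoint feasible sets $S,C$ with $w(C)=(k-1+1/p)\,w(S)$. In this instance, no exchange that adds at most $p$ elements and deletes at most $kp$ improves $S$. Thus $S$ is locally optimal in our sense, and (1) holds with equality. For $k,p\ge2$, the constant in Lemma 3.1 is therefore best possible for the neighborhood used here.
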